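\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dmin}{\Delta_{\min}}

\title{Optimal Regret for $(\eps,\delta)$-Private Stochastic Online Learning\\ on Every Finite Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

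\begin{document}

\maketitle

\begin{abstract}
We determine the minimax regret of stochastic full-information online learning under $(\eps,\delta)$-differential privacy, for Lipschitz losses on an arbitrary finite metric space of actions.
With $K$ actions, $0\le\delta\le\eps\le1$, and any horizon $T\ge(\log K)^2/\eps$, it equals
\[
  \gamma\sqrt T+\frac{\Gamma_m}{\eps},
  \qquad m=\log\frac{e\eps}{\delta},
\]
up to universal constants.
Here $\gamma$ is Talagrand's majorizing-measure functional.
The coefficient $\Gamma_m$ is a different chaining functional, which passes from an $\ell_{2/3}$ sum over scales to an $\ell_{1/2}$ sum as $\delta$ decreases to zero.
The same formula, divided by $T$, is the minimax excess risk of private batch learning, so the online constraint costs only a constant factor.
Our algorithm needs no horizon, and its gap-dependent bound contains the $\log K/\dmin+\log K/\eps$ rate of Cesari and Colomboni as the case of the discrete metric.
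The lower bound uses a family of loss distributions whose score telescopes into a Riesz product.
For convex losses in $\R^d$, our method gives regret $O(\sqrt T+\sqrt{dm}/\eps)$, removing a factor $\log T$ from the privacy term.
\end{abstract}

\section{Introduction}

How much regret does differential privacy add to online learning from i.i.d.\ losses?
For $K$ unrelated actions and pure privacy, Hu and Mehta \cite{hu2024} posed this as an open problem.
Cesari and Colomboni \cite{cc2026} solved it by proving the rate
\[
  \frac{\log K}{\dmin}+\frac{\log K}{\eps},
\]
where $\dmin$ is the gap of the second-best action.
They interpret the second term as an initial entropy, which is paid once however long the game lasts.

In most learning problems the actions are parameters or predictors, and nearby actions have similar losses.
Counting actions then says little.
For the statistical term, the classical replacement for $\log K$ comes from majorizing measures \cite{talagrand}.
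We ask what replaces it in the privacy term, how the answer depends on $\delta$, and whether it is still paid only once.

We answer these questions for every finite metric space.
The answer is easiest to read when each cluster of diameter $r_k=2^{-k}$ splits into $e^{h_k}$ well-separated subclusters.
The coefficient of $\sqrt T$ is then $\sum_kr_k\sqrt{h_k}$, while the coefficient of $1/\eps$ is
\[
  \Bigl(\sum_k(r_kh_k)^{2/3}\Bigr)^{3/2}\quad\text{if }\delta=\eps,
  \qquad
  \Bigl(\sum_k(r_kh_k)^{1/2}\Bigr)^{2}\quad\text{if }\delta=0.
\]
Our theorem gives the whole transition between these cases, with no regularity assumption on the space.

The proof has three parts.
A geometric lemma expresses the privacy coefficient both through trees that cover the space and through trees packed inside it.
On a covering tree we run a nested softmax, whose errors over all sample sizes telescope.
On a packed tree we construct dependent losses that force every private learner to divide its budget among the scales.
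\emph{The upshot is that privacy costs compose across the scales of the action space, at the rate given by the composition theorems, and do not compose across time.}

\paragraph{Contributions.}
Theorems~\ref{thm:upper} and~\ref{thm:lower} give matching bounds for pure and approximate privacy, in both the online and the batch model.
The lower bound is nonasymptotic: it needs only $(\log K)^2/\eps$ i.i.d.\ samples.
Corollary~\ref{cor:entropy} derives sharp rates for nonparametric classes.
Theorem~\ref{thm:convex} shows that the price of approximate privacy is also paid once in stochastic online convex optimization.

\section{Related Work}

\paragraph{Private online learning.}
For $K$ unrelated actions, Hu et al.\ \cite{hu2021} proved the gap-dependent lower bound, Wu and Wang \cite{wu2026} obtained a privacy term $(\log K)^2/\eps$, and \cite{cc2026} reached $\log K/\eps$.
We use the randomized-prefix clock of \cite{cc2026} unchanged.
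Asi et al.\ \cite{asi2023} reduce stochastic online learning to batch learning at the cost of a factor $\log T$ in the privacy term.
For convex losses this gives $O(\sqrt T+\sqrt d\log T/\eps)$, suppressing $\delta$.
Against oblivious adversaries, Asi et al.\ \cite{asi2026} recently obtained $\sqrt T+1/\eps$ up to factors polylogarithmic in $K$ and $T$, and they treat Lipschitz losses through a single net.

\paragraph{Private selection and optimization.}
The basic tool is the exponential mechanism \cite{mcsherry2007}, which Raskhodnikova and Smith \cite{rs2016} extended to scores with unequal sensitivities.
For nonconvex Lipschitz losses in $\R^d$, Ganesh et al.\ \cite{ganesh2023} determine the batch rate up to logarithms.
For convex losses the optimal batch rate is due to Bassily et al.\ \cite{bassily2019}.
Our convex mechanism combines ideas from iterative localization \cite{feldman2020} and from the regularized exponential mechanism \cite{gopi2022}.

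\paragraph{Hierarchies and chaining.}
The nested softmax is the nested logit model of discrete choice; see \cite{martin2022} for its use in online learning and \cite{cesa2017} for algorithmic chaining.
He, Vershynin, and Zhu \cite{he2023} divide a pure privacy budget over a hierarchical partition to release synthetic data, and their upper bound is also a squared sum of square roots.
In that work and in \cite{bsv2024}, the metric is on the data and not on the actions.
Our geometric lemma adapts Talagrand's partitioning scheme \cite{talagrand}.

\paragraph{Lower bounds.}
We follow the fingerprinting method \cite{buv2014}, which Steinke and Ullman \cite{su2017} applied to selection, in the score-attack form of Cai, Wang, and Zhang \cite{cai2023}.

\paragraph{This work.}
The main new construction is the family of distributions in Lemma~\ref{lem:private-lower}.
A score attack with independent coordinates yields only the $\ell_{2/3}$ functional.
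Our coordinates depend on their ancestors in a tree, and this dependence produces the sharp bound for each $\delta$.

\section{Model}

Let $(\cA,\rho)$ be a metric space with diameter $D$ and closed balls $B(a,r)$.
Unless stated otherwise, $\cA$ is finite and $K=|\cA|\ge2$.
A \emph{loss} is a $1$-Lipschitz function $x:\cA\to\R$.
For the discrete metric, the losses are the vectors in $[0,1]^K$ up to additive constants.

The losses $X_1,X_2,\ldots$ are i.i.d.\ with unknown law.
In round $t$ the learner plays $I_t\in\cA$ and then sees the function $X_t$.
Put
\[
  \Delta_a=\max_{b\in\cA}\E[X_1(a)-X_1(b)],
  \qquad
  \Reg_T=\sum_{t=1}^T\E[\Delta_{I_t}].
\]
Fix $a^*$ with $\Delta_{a^*}=0$, and let $\dmin=\min_{a\ne a^*}\Delta_a$.

\begin{definition}[Event-level differential privacy]
A randomized map on sequences of losses is $(\eps,\delta)$-private if its output laws $p,p'$ on any two sequences that differ in one loss satisfy $p(S)\le e^\eps p'(S)+\delta$ for all events $S$.
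An online algorithm is $(\eps,\delta)$-private if $(x_1,\ldots,x_t)\mapsto(I_1,\ldots,I_t)$ is so for every $t$.
\end{definition}

Throughout, $0<\eps\le1$, $0\le\delta\le\eps$, and $m=\log(e\eps/\delta)\in[1,\infty]$.
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants.

Let $\cR_T$ be the infimum over private online algorithms of the supremum of $\Reg_T$ over loss distributions.
A \emph{selector} maps $n$ losses to one action $\hat a$.
Let $\cE_n$ be the corresponding minimax value of $\E[\Delta_{\hat a}]$ over private selectors.
It is nonincreasing in $n$, since samples can be ignored.
Returning the action played in a uniformly random round shows that
\begin{equation}\label{eq:o2b}
  \cR_T\ge T\,\cE_T .
\end{equation}

\section{Algorithm and Main Results}

For a probability measure $\mu$ on $\cA$, write $H_\mu(a,r)=\log(1/\mu(B(a,r)))$.
Talagrand's functional is
\[
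  \gamma=\gamma(\cA,\rho)=\inf_\mu\max_{a}\int_0^\infty\sqrt{H_\mu(a,r)}\,dr .
\]
Define
\[
  \phi_m(y)=\min\{y^{1/2},\,m^{1/3}y^{2/3}\},
  \qquad \phi_\infty(y)=y^{1/2}.
\]
The \emph{privacy functional} $\Gamma_m$ is the positive number satisfying
\begin{equation}\label{eq:Gamma}
  \inf_\mu\max_{a}\int_0^\infty\phi_m\Bigl(\frac{rH_\mu(a,r)}{\Gamma_m}\Bigr)\frac{dr}{r}=1 .
\end{equation}
It exists and is unique because $t^{1/2}\phi_m(y)\le\phi_m(ty)\le t^{2/3}\phi_m(y)$ for $t\ge1$.
A change of variables gives $\Gamma_m\le\Gamma_\infty=4\gamma(\cA,\sqrt\rho)^2$.

A \emph{tree} is a rooted tree whose leaves are distinct actions and whose internal nodes $v$ have $N_v\ge2$ children.
We identify a node with its set of leaves, and write $d_v$ for its diameter and $h_v=\log N_v$.
Sums over $v\ni a$ run over the internal nodes containing $a$, and $v(a)$ denotes the child of $v$ containing $a$.
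A \emph{partition tree} is a tree with root $\cA$.

Before seeing any data, the algorithm fixes a partition tree and a number $G$, as small as possible, such that
\begin{equation}\label{eq:budget}
  \sum_{v\ni a}\phi_m(d_vh_v/G)\le1\qquad\text{for all }a\in\cA.
\end{equation}
Node $v$ receives the temperature
\[
  \tau_v=\frac{4G}{\eps h_v}\,\phi_m(d_vh_v/G).
\]
Given a cumulative loss $L:\cA\to\R$, set $\Phi_a=L(a)$ at the leaves and
\[
  \Phi_v=-\tau_v\log\Bigl(\frac1{N_v}\sum_{w\text{ child of }v}e^{-\Phi_w/\tau_v}\Bigr).
\]
The \emph{nested softmax} starts at the root, moves from $v$ to a child $w$ with probability
\begin{equation}\label{eq:step}
  p(w\mid v)=\frac1{N_v}\exp\Bigl(\frac{\Phi_v-\Phi_w}{\tau_v}\Bigr),
\end{equation}
and returns the leaf it reaches.

Time is organized as in \cite{cc2026}.
Block $i\ge0$ consists of rounds $2^i,\ldots,2^{i+1}-1$.
An arbitrary fixed action is played in block $0$.
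Let $n_0=1$, and for $i\ge1$ draw $n_i$ independently and uniformly from $\{2^{i-1}+1,\ldots,2^i\}$.
When block $i$ ends, the algorithm applies the nested softmax to the sum of the first $n_i$ losses of that block.
It plays the result throughout block $i+1$.

\begin{theorem}[Horizon-free upper bound]\label{thm:upper}
The algorithm is $(\eps,\delta)$-private.
For every loss distribution and every $T\ge1$,
\[
  \Reg_T\lesssim\min\Bigl\{\gamma\sqrt T,\ \frac{\gamma^2}{\dmin}\Bigr\}+\frac{\Gamma_m}{\eps},
\]
where $\gamma^2/\dmin=\infty$ if the best action is not unique.
\end{theorem}

\begin{theorem}[Lower bound on every space]\label{thm:lower}
For every finite metric space and every $n\ge(\log K)^2/\eps$,
\[
  \cE_n\gtrsim\frac{\gamma}{\sqrt n}+\frac{\Gamma_m}{\eps n}.
\]
\end{theorem}

\begin{corollary}[Matching rate]\label{cor:match}
For every finite metric space and every $T\ge(\log K)^2/\eps$,
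\[
  \cR_T\asymp T\,\cE_T\asymp\gamma\sqrt T+\frac{\Gamma_m}{\eps}.
\]
\end{corollary}

\begin{remark}[Relation to \cite{cc2026}]\label{rem:example}
For the discrete metric, $\gamma^2\asymp\Gamma_m\asymp\log K$, so Theorem~\ref{thm:upper} gives the rate of \cite{cc2026}.
In general these three quantities differ.
On $\{0,1\}^N$, with $N\ge16$ and $\rho(a,b)=1/\min\{i:a_i\ne b_i\}$,
\[
  \log K\asymp N,\qquad \gamma\asymp1,\qquad
  \Gamma_m\asymp(\log N)^{3/2}\sqrt{\min\{m,\log N\}} .
\]
\end{remark}

\begin{corollary}[Polynomial entropy]\label{cor:entropy}
Let $\cA$ be compact with diameter $1$, and let $\nu\in(0,2)\setminus\{1\}$.
Suppose that, for $0<r\le1$, the logarithm of the size of a largest $r$-separated subset is of order $r^{-\nu}$.
Then, for all $T\ge1/\eps$ and with constants depending only on the space,
\[
  \cR_T=\Theta\bigl(\sqrt T+T(\eps T)^{-\min\{1,1/\nu\}}\bigr).
\]
\end{corollary}

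For example, a ball of $s$-H\"older predictors on $[0,1]^d$ has $\nu=d/s$ in the uniform norm.
When $s>d$, the privacy term for this infinite-dimensional class is $O(1/\eps)$.
Applying the bound $\log K/\eps$ to a single net would give $T(\eps T)^{-1/(1+\nu)}$.

\begin{theorem}[Convex losses]\label{thm:convex}
Let $\cA$ be a compact convex subset of the Euclidean unit ball of $\R^d$, restrict the losses to be convex, and let $\delta>0$.
There is an $(\eps,\delta)$-private algorithm that satisfies, for every loss distribution and every $T\ge1$,
\[
  \Reg_T\lesssim\sqrt T+\frac{\sqrt{dm}}{\eps}.
\]
\end{theorem}

This matches $T$ times the batch rate of \cite{bassily2019}.

\section{Proofs}

\subsection{Auxiliary facts}

\begin{lemma}[Standard estimates]\label{lem:facts}
The following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item If $Y_1,\ldots,Y_n$ are i.i.d.\ random $1$-Lipschitz functions on $\cA$ that vanish at a fixed point, then $\max_a|n^{-1}\sum_iY_i(a)-\E Y_1(a)|$ has $L^4$ norm $\lesssim\gamma/\sqrt n$.
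\item If $Z_1,\ldots,Z_N$ are independent standard Gaussians and $N\ge2$, then $\E\max_iZ_i\gtrsim\sqrt{\log N}$ and $\E\max_iZ_i^2\lesssim\log N$.
\item If $|\log(p/p')|\le\eta$, then $\log\E_p(p/p')^\zeta\le\min\{\zeta\eta,\zeta^2\eta^2\}$ for $\zeta\ge1$.
\item Let $p\propto e^{-V}$ and $p'\propto e^{-V'}$ on $\R^d$, where $V,V'$ are $\beta$-strongly convex and $V-V'$ is $b$-Lipschitz.
Then their Wasserstein distance satisfies $W_1(p,p')\le b/\beta$, and $\log\E_p(p/p')^\zeta\le\zeta^2b^2/\beta$ for $\zeta\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) is the majorizing-measure upper bound \cite[Chapters 2--3]{talagrand}; the increments are subgaussian by Hoeffding's lemma.
Item (ii) is classical.
In (iii) the first bound is immediate, and the second follows from the bound $\zeta(\zeta+1)\eta^2/2$ of \cite{bun2016}.
For (iv), see \cite[Chapters 5--6]{ledoux} for the three inequalities used.
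The log-Sobolev inequality gives $\KL(p\|p')\le b^2/(2\beta)$.
The transport inequality gives $W_1\le\sqrt{2\KL(p\|p')/\beta}$.
Herbst's bound gives $\log\E_p(p/p')^\zeta\le\zeta\KL(p\|p')+\zeta^2b^2/(2\beta)$.
\end{proof}

\begin{lemma}[Moment criterion]\label{lem:moment}
Let $\delta>0$ and $\zeta=2m/\eps$.
If $\E_p(p/p')^\zeta\le e^m$, then $p(S)\le e^\eps p'(S)+\delta$ for all $S$.
\end{lemma}

\begin{proof}
With $\ell=\log(p/p')$,
\[
  p(S)-e^\eps p'(S)\le\E_p(1-e^{\eps-\ell})_+\le\E_p(\ell-\eps)_+
  \le\frac{\E_pe^{\zeta(\ell-\eps)}}{\zeta}\le\eps e^{-m}\le\delta.\qedhere
\]
\end{proof}

\begin{lemma}[Restriction]\label{lem:restrict}
If $\cA'$ is a finite subset of a compact space $\cA$, then $\cE_n(\cA)\ge\cE_n(\cA')/2$.
\end{lemma}

\begin{proof}
Given a loss $x$ on $\cA'$, put $\bar x(b)=\min_{a\in\cA'}\{x(a)/2+\rho(a,b)\}$.
This is a loss on $\cA$, equal to $x/2$ on $\cA'$.
Let $\pi(b)$ be a point of $\cA'$ nearest to $b$.
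Since $\rho(a,\pi(b))\le2\rho(a,b)$ for $a\in\cA'$, we have $\bar x(b)\ge x(\pi(b))/2$.
Running a private selector on the extended losses and applying $\pi$ therefore gives a private selector on $\cA'$ with at most twice the gap.
\end{proof}

\subsection{Covering trees and packed trees}

A \emph{separated tree} is a tree with a scale $s_v>0$ at each internal node, subject to two conditions.
Actions in different children of $v$ are at distance at least $s_v$, and $s_w\le s_v/16$ whenever $w$ is an internal child of $v$.

Let $f(r,h)$ be either $r\sqrt h$ or $\phi_m(rh/G)$ for some $G>0$.
In both cases $f$ is subadditive in $h$, and multiplying either argument by $t\ge1$ multiplies $f$ by a factor in $[\sqrt t,t]$.
Define
\begin{gather*}
  \cM(f)=\inf_\mu\max_a\int_0^\infty f(r,H_\mu(a,r))\frac{dr}r,\\
  \cP(f)=\min_{\text{partition trees}}\ \max_a\sum_{v\ni a}f(d_v,h_v),
  \qquad
  \cS(f)=\sup_{\text{separated trees}}\ \min_{\text{leaves }a}\sum_{v\ni a}f(s_v,h_v).
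\end{gather*}

\begin{lemma}[Tree duality]\label{lem:duality}
$\cM(f)\asymp\cP(f)\asymp\cS(f)$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\cM\le2\cP$.}
Given a partition tree, let $\mu$ be the law of the leaf reached by choosing children uniformly.
The first node on the path to $a$ with diameter at most $r$ lies in $B(a,r)$.
Hence $H_\mu(a,r)\le\sum_{v\ni a:\,d_v>r}h_v$.
Now use subadditivity and $\int_0^{d}f(r,h)\,dr/r\le2f(d,h)$.

\emph{Step 2: $\cS\lesssim\cM$.}
Fix $\mu$ and a separated tree.
The $s_v/3$-neighborhoods of the children of $v$ are disjoint, so one has mass at most $1/N_v$.
Follow such children to a leaf $a$.
For each $v\ni a$ we have $H_\mu(a,r)\ge h_v$ on the interval $(s_v/6,s_v/3]$.
These intervals are disjoint, so the integral at $a$ is at least $\frac{\log2}{6}\sum_{v\ni a}f(s_v,h_v)$.

\emph{Step 3: $\cP\lesssim\cS$.}
Put $r_k=16^{-k}D$.
For nonempty $E\subseteq\cA$, define $V_k(E)$ as $\cS(f)$, using only trees with leaves in $E$ and scales at most $r_k$.
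A single leaf has value $0$.
Thus $0\le V_k(E)\le\cS(f)$, and $V_k(E)$ increases with $E$ and decreases with $k$.

We build nested partitions whose level-$k$ cells have diameter at most $6r_k$, starting from $\{\cA\}$.
A level-$k$ cell $E$ is split into $E_1,E_2,\ldots$ as follows.
Let $E_j'=E\setminus\bigcup_{i<j}E_i$.
While $E_j'$ is nonempty, choose $a_j\in E_j'$ to maximize $V_{k+2}(S_j)$, where $S_j=E_j'\cap B(a_j,r_{k+1})$.
Then set $E_j=E_j'\cap B(a_j,3r_{k+1})$.

Let $C_k(a)$ be the level-$k$ cell of $a$, and let $j_k(a)$ be the index of $C_{k+1}(a)$ within it.
Take $E=C_k(a)$ and $j=j_k(a)$.
For $i\le j$ we have $a\in C_{k+2}(a)\subseteq E_i'\cap B(a,r_{k+1})$.
The choice of $a_i$ thus gives $V_{k+2}(S_i)\ge V_{k+2}(C_{k+2}(a))$.
The sets $S_1,\ldots,S_j$ are at mutual distance at least $r_{k+1}$.
Joining trees inside them under a root of scale $r_{k+1}$ shows that
\[
  V_k(C_k(a))\ge f(r_{k+1},\log j_k(a))+V_{k+2}(C_{k+2}(a)).
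\]
For $j=1$ this holds by monotonicity.
Summing over $k$,
\begin{equation}\label{eq:index}
  \sum_{k\ge0}f(r_{k+1},\log j_k(a))\le2\cS(f).
\end{equation}

Replace each split by a chain of nodes $u_0=E,u_1,\ldots$.
The children of $u_i$ are the cells $E_j$ with $j\le2^{2^i}$ that are not yet attached, together with the union $u_{i+1}$ of the remaining cells.
Delete empty nodes and contract nodes with one child.
The cells are eventually singletons, so the result is a partition tree.

We have $h_{u_i}\le2^{i+1}$, and $E_j$ is attached to a node $u_i$ with $2^i\le1+3\log j$.
The cost of the path from $E$ to $E_j$ is therefore at most
\[
  \sum_{i'\le i}f(6r_k,2^{i'+1})\lesssim f(r_k,2^i)\lesssim f(r_k,1)+f(r_{k+1},\log j).
\]
By \eqref{eq:index}, $\cP(f)\lesssim f(D,1)+\cS(f)$.
Two points at distance $D$ show that $\cS(f)\ge f(D,\log2)$, which completes the proof.
\end{proof}

By \eqref{eq:Gamma}, Lemma~\ref{lem:duality}, and the scaling of $\phi_m$, the number $G$ in \eqref{eq:budget} satisfies $G\asymp\Gamma_m$.
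The root term of \eqref{eq:budget} gives $D\log2\le G$.
Together with the two-point tree for $f=r\sqrt h$, this yields
\begin{equation}\label{eq:diam}
  D\lesssim\Gamma_m,\qquad D\lesssim\gamma .
\end{equation}

\subsection{Privacy}

\begin{proposition}\label{prop:privacy}
The nested softmax and the online algorithm are $(\eps,\delta)$-private.
\end{proposition}

\begin{proof}
Changing one loss adds to $L$ a function $g$ whose oscillation on each node $v$ is at most $2d_v$.
Each $\Phi_w$ depends only on the values of $L$ on $w$, is monotone in them, and commutes with adding a constant.
Hence $\Phi_v$ and the values at its children all move by amounts in $[\min_vg,\max_vg]$.
By \eqref{eq:step},
\[
  \Bigl|\log\frac{p(w\mid v)}{p'(w\mid v)}\Bigr|\le\frac{2d_v}{\tau_v}=\frac{\eps x_v}{2},
  \qquad\text{where } x_v=\frac{y_v}{\phi_m(y_v)},\quad y_v=\frac{d_vh_v}{G}.
\]
If $\delta=0$, then $x_v=\phi_m(y_v)$, and \eqref{eq:budget} bounds the log-likelihood ratio of every path by $\eps/2$.

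If $\delta>0$, then $\phi_m(y_v)$ equals $x_v$ or $mx_v^2$, according to which term attains the minimum in $\phi_m$.
With $\zeta=2m/\eps$, Lemma~\ref{lem:facts}(iii) gives
\[
  \log\E_{w\sim p(\cdot\mid v)}\Bigl(\frac{p(w\mid v)}{p'(w\mid v)}\Bigr)^{\zeta}
  \le\min\{mx_v,m^2x_v^2\}\le m\phi_m(y_v).
\]
Iterating along the walk,
\[
  \E_{a\sim p}\Bigl[\Bigl(\frac{p(a)}{p'(a)}\Bigr)^\zeta\exp\Bigl(-m\sum_{v\ni a}\phi_m(y_v)\Bigr)\Bigr]\le1 .
\]
By \eqref{eq:budget}, Lemma~\ref{lem:moment} applies.

Averaging over the data-independent prefix length preserves the privacy inequality.
For a fixed input the block actions are independent, and one loss affects the law of only one of them.
The played sequence is a function of the block actions, so it is private.
\end{proof}

\subsection{Summing the errors over sample sizes}

Let $L_n=X_1+\cdots+X_n$.
Let $F_n$ be the expected gap of the action that a selector returns on input $L_n$.

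\begin{lemma}[Clock reduction \cite{cc2026}]\label{lem:clock}
With any selector in place of the nested softmax, the block algorithm satisfies $\Reg_T\le D+4\sum_{n=1}^TF_n$.
\end{lemma}

\begin{proof}
Blocks $0$ and $1$ cost at most $D$ and $2F_1$.
For $i\ge1$, block $i+1$ costs at most $2^{i+1}\E F_{n_i}=4\sum_{2^{i-1}<n\le2^i}F_n$, and it starts only if $2^{i+1}\le T$.
\end{proof}

If $q$ is the law of a random path, write $\langle q,L\rangle$ for the mean of $L$ at its endpoint.
The next lemma is the be-the-leader inequality \cite{kalai2005}.

\begin{lemma}\label{lem:btl}
Let $R\ge0$, and suppose that $p_n$ minimizes $\langle q,L_n\rangle+R(q)$ for each $n$.
Then $\sum_{n=1}^N\langle p_n,X_n\rangle\le\langle q,L_N\rangle+R(q)$ for all $q$ and $N$.
\end{lemma}

\begin{proof}
Let $\Psi_n$ be the minimum value.
Testing $p_n$ in $\Psi_{n-1}$ gives $\langle p_n,X_n\rangle\le\Psi_n-\Psi_{n-1}$.
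Sum over $n$ and use $\Psi_0\ge0$.
\end{proof}

\begin{lemma}[Cumulative error of the nested softmax]\label{lem:master}
For every $T$,
\[
  \sum_{n=1}^TF_n\lesssim\frac G\eps+\min\Bigl\{\gamma\sqrt T,\frac{\gamma^2}{\dmin}\Bigr\}.
\]
\end{lemma}

\begin{proof}
For a law $q$ on the leaves, let
\[
  R(q)=\sum_vq(v)\,\tau_v\KL\bigl(q(\cdot\mid v)\,\|\,\text{uniform}\bigr).
\]
Substituting \eqref{eq:step} and telescoping $\Phi$ along the path gives
\begin{equation}\label{eq:gibbs}
  \langle q,L\rangle+R(q)=\Phi_{\cA}+\sum_vq(v)\,\tau_v\KL\bigl(q(\cdot\mid v)\,\|\,p(\cdot\mid v)\bigr).
\end{equation}
Thus the nested softmax minimizes the left side.
The point mass at $a^*$ has $R=\sum_{v\ni a^*}\tau_vh_v\le4G/\eps$ by \eqref{eq:budget}.

Adding constants to losses changes nothing, so assume $X_t(a^*)=0$.
The law $p_n$ of the nested softmax depends symmetrically on $X_1,\ldots,X_n$.
Hence Lemma~\ref{lem:btl} gives
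\begin{equation}\label{eq:once}
  \sum_{n=1}^T\frac{\E\langle p_n,L_n\rangle}{n}=\sum_{n=1}^T\E\langle p_n,X_n\rangle\le\frac{4G}{\eps}.
\end{equation}

Let $Z_n=\max_a(\Delta_a-L_n(a)/n)\ge0$.
For every action $a$,
\[
  \Delta_a\le\frac{L_n(a)}n+Z_n,
  \qquad
  \Delta_a\le\frac{2L_n(a)}n+(2Z_n-\dmin)_+ .
\]
The second inequality is trivial at $a^*$; elsewhere it follows by doubling the first and using $\Delta_a\ge\dmin$.
Average either inequality under $p_n$, take expectations, and sum using \eqref{eq:once}.
By Lemma~\ref{lem:facts}(i), $\sum_{n\le T}\E Z_n\lesssim\gamma\sqrt T$.
Since $(z-\dmin)_+\le\min\{z,z^4/\dmin^3\}$ for $z\ge0$, we also have
\[
  \sum_{n\ge1}\E(2Z_n-\dmin)_+
  \lesssim\sum_{n\ge1}\min\Bigl\{\frac\gamma{\sqrt n},\frac{\gamma^4}{n^2\dmin^3}\Bigr\}
  \lesssim\frac{\gamma^2}{\dmin},
\]
by splitting the sum at $n=\gamma^2/\dmin^2$.
\end{proof}

\subsection{Lower bounds on a separated tree}

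Fix a separated tree.
By Lemma~\ref{lem:restrict}, we may take its leaves as the action set.
Below, $w$ ranges over nonroot nodes and $v$ is the parent of $w$.
For any vector $\theta=(\theta_w)$, put
\[
  W_\theta(a)=\sum_{v\ni a}s_v\theta_{v(a)},
  \qquad
  \|\theta\|=\max_w|\theta_w| .
\]
If $\|\theta\|\le1$ and the paths to $a$ and $b$ part at $v$, then $|W_\theta(a)-W_\theta(b)|\le\frac{32}{15}s_v\le3\rho(a,b)$.
In that case $-W_\theta/3$ is a loss.

If the coordinates $\theta_w\sim N(0,\sigma_v^2)$ are independent, then
\begin{equation}\label{eq:greedy}
  \E\max_aW_\theta(a)\gtrsim\min_a\sum_{v\ni a}s_v\sigma_v\sqrt{h_v}.
\end{equation}
To see this, walk from the root, always choosing the child with the largest coordinate.
The coordinates at the children of $v$ are independent of the event that the walk reaches $v$, so Lemma~\ref{lem:facts}(ii) applies at each step.

\begin{lemma}[Privacy lower bound]\label{lem:private-lower}
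Suppose a separated tree has at most $K$ leaves, has all scales in $[\bar s/\Lambda,\bar s]$, and satisfies
\begin{equation}\label{eq:hyp}
  \sum_{v\ni a}\phi_m(s_vh_v/G)\ge1\qquad\text{for every leaf }a,
\end{equation}
for some $G>0$.
If $\eps n\ge\Lambda\log K$, then $\cE_n\gtrsim G/(\eps n)$.
\end{lemma}

\begin{proof}
On each path, find the first node at which the partial sum in \eqref{eq:hyp} reaches $1$.
Replace each child of that node by one of its leaves.
The hypotheses still hold, and the sum over the strict ancestors of any internal node is now less than $1$.
Put
\[
  y_v=\frac{s_vh_v}{G},
  \qquad
  z_v=\frac{\phi_m(y_v)^2}{y_v}=\min\{1,m^{2/3}y_v^{1/3}\}.
\]
Checking the cases $y_v\le m^{-2}$ and $y_v>m^{-2}$ gives $z_v^2\le m\phi_m(y_v)$.
Thus, for each internal node $v$,
\begin{equation}\label{eq:energy}
  \sum_{u\text{ strict ancestor of }v}z_u^2\le m .
\end{equation}

\paragraph{The distributions.}
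Given signs $\xi_w\in\{-1,1\}$, set $M=1$ at the root and define recursively
\[
  g_v=M_v\,\mathbf 1\{M_v\le2e^m\},
  \qquad
  M_w=M_v+z_vg_v\xi_w .
\]
Along a path, $M$ is the Riesz product $\prod(1+z_v\xi_w)$, stopped when it exceeds $2e^m$.
At depth $j$ we have $0\le M\le\min\{2^j,4e^m\}$.

Let $\bar g_v$ be the mean of $g_v$ under independent uniform signs.
Under that law, $M$ is a martingale with mean $1$ along each path.
If $m<\infty$, then \eqref{eq:energy} bounds the second moment of $M_v$ by $\prod_u(1+z_u^2)\le e^m$.
The mean of $M_v\mathbf 1\{M_v>2e^m\}$ is then at most $1/2$.
If $m=\infty$, then $g_v=M_v$.
In both cases $\bar g_v\ge1/2$.

For a real vector $\theta$, define
\[
  P_\theta(\xi)=\prod_w\frac{\exp(\theta_wg_v\xi_w)}{2\cosh(\theta_wg_v)} .
\]
This is a probability law, because $g_v$ depends only on the signs on the path to $v$.
The signs can be drawn from the root down, and $\xi_w$ has conditional mean $\tanh(\theta_wg_v)$.
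To a sample $\xi$ we associate the loss $-W_{\tilde\xi}/3$, where $\tilde\xi_w=\xi_w/(2\bar g_v)\in[-1,1]$.
A private selector on these losses is a private function $\hat a$ of $n$ independent samples $\xi^1,\ldots,\xi^n\sim P_\theta$.

\paragraph{The gaps.}
Let $v$ have depth $j$.
Coupling one sign at a time, the signs on the path to $v$ are within total variation $\sum_{i<j}2^i\|\theta\|\le2^j\|\theta\|$ of uniform.
Hence $|\E_\theta g_v-\bar g_v|\le4^j\|\theta\|$.
Since $|\tanh x-x|\le x^2$ for all real $x$,
\[
  |\E_\theta\xi_w-\bar g_v\theta_w|\le2\cdot4^j\|\theta\|^2 .
\]
Using $s_v\le16^{-j}\bar s$ and $\bar g_v\ge1/2$, we get $|2\E_\theta W_{\tilde\xi}(a)-W_\theta(a)|\le6\bar s\|\theta\|^2$.
The gaps under $P_\theta$ therefore satisfy
\begin{equation}\label{eq:gaps}
  6\Delta_a\ge\max_bW_\theta(b)-W_\theta(a)-12\bar s\|\theta\|^2 .
\end{equation}

\paragraph{The prior.}
Let $\alpha\in(0,1]$ be a constant to be chosen.
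Draw the coordinates $\theta_w\sim N(0,\sigma_v^2)$ independently, with
\[
  \sigma_v^2=\frac{\kappa^2z_v}{s_v},
  \qquad
  \kappa=\frac{\alpha\sqrt G}{\eps n}.
\]
Then $s_v\sigma_v\sqrt{h_v}=\kappa\sqrt G\,\phi_m(y_v)$.
By \eqref{eq:greedy} and \eqref{eq:hyp},
\begin{equation}\label{eq:best}
  \E\max_bW_\theta(b)\gtrsim\frac{\alpha G}{\eps n}.
\end{equation}
There are at most $2K$ nodes, so Lemma~\ref{lem:facts}(ii) and $\eps n\ge\Lambda\log K$ give
\begin{equation}\label{eq:error}
  \bar s\,\E\|\theta\|^2\lesssim\kappa^2\Lambda\log K\le\frac{\alpha^2G}{\eps n}.
\end{equation}
From \eqref{eq:hyp} and $\phi_m(y)\le\sqrt y$ we get $1\le\frac43\sqrt{\bar s\log K/G}$, so $G\le2\bar s\log K$.
Substituting this in \eqref{eq:error} yields $\E\|\theta\|^2\lesssim1/\Lambda$.
Hence $b_\theta=2\sqrt\Lambda\,\|\theta\|$ satisfies $\E b_\theta\lesssim1$.

\paragraph{The score.}
Fix $\theta$.
For a leaf $a$, define
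\begin{align*}
  U_a(\xi)
  =\sum_{v\ni a}z_v\frac{\partial\log P_\theta(\xi)}{\partial\theta_{v(a)}}
  &=\sum_{v\ni a}z_vg_v\bigl(\xi_{v(a)}-\tanh(\theta_{v(a)}g_v)\bigr)\\
  &=M_a-1-\sum_{v\ni a}z_vg_v\tanh(\theta_{v(a)}g_v).
\end{align*}
The depth $j$ of an internal node satisfies $16^j\le\Lambda$.
The last sum is thus at most $\sum_j4^j\|\theta\|\le b_\theta$ in absolute value.
Scores have mean zero.
Consequently $Q_a=U_a+1+b_\theta$ satisfies
\[
  0\le Q_a\le4e^m+2b_\theta,
  \qquad
  \E_\theta Q_a(\xi)=1+b_\theta .
\]

Let $\hat a'$ be the output when $\xi^i$ is replaced by an independent copy.
Condition on both datasets and integrate the privacy inequality over the level sets of $a\mapsto Q_a(\xi^i)$.
This gives
\[
  \E_\theta Q_{\hat a}(\xi^i)\le e^\eps\,\E_\theta Q_{\hat a'}(\xi^i)+\delta(4e^m+2b_\theta),
\]
where the last term is absent if $\delta=0$.
Since $\hat a'$ is independent of $\xi^i$, the expectation on the right equals $1+b_\theta$.
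Using $e^\eps-1\le2\eps$, $\delta\le\eps$, and $\delta e^m=e\eps$ for $\delta>0$, we obtain
\begin{equation}\label{eq:attack}
  \E_\theta U_{\hat a}(\xi^i)\le13\,\eps\,(1+b_\theta).
\end{equation}

\paragraph{Integration by parts.}
Let $\pi_w(\theta)$ be the probability that $\hat a\in w$ under $P_\theta$.
This function is smooth with bounded gradient.
Gaussian integration by parts gives
\[
  \E[s_v\theta_w\pi_w(\theta)]
  =s_v\sigma_v^2\,\E\frac{\partial\pi_w}{\partial\theta_w}
  =\kappa^2z_v\sum_{i=1}^n\E\Bigl[\mathbf 1\{\hat a\in w\}\frac{\partial\log P_\theta(\xi^i)}{\partial\theta_w}\Bigr].
\]
Summing over $w$ and applying \eqref{eq:attack},
\begin{equation}\label{eq:stein}
  \E W_\theta(\hat a)=\kappa^2\sum_{i=1}^n\E U_{\hat a}(\xi^i)\lesssim\kappa^2\eps n=\frac{\alpha^2G}{\eps n}.
\end{equation}
Insert \eqref{eq:best}, \eqref{eq:error}, and \eqref{eq:stein} into \eqref{eq:gaps}.
For universal $c,C>0$, we get $\E\Delta_{\hat a}\ge(c\alpha-C\alpha^2)G/(\eps n)$ on average over the prior.
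A small universal $\alpha$ proves the lemma.
\end{proof}

\begin{lemma}[Statistical lower bound]\label{lem:stat-lower}
If $n\ge(\log K)^2$, then $\cE_n\gtrsim\gamma/\sqrt n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:duality}, some separated tree has $\sum_{v\ni a}s_v\sqrt{h_v}\gtrsim\gamma$ at every leaf.
Draw independent coordinates $\theta_w\sim N(0,\alpha^2/n)$.
Given $\theta$, let the signs $\xi_w$ be independent with means $\tanh\theta_w$, and use the loss $-W_\xi/3$.
Since $|\tanh x-x|\le x^2$,
\[
  3\Delta_a\ge\max_bW_\theta(b)-W_\theta(a)-3D\|\theta\|^2 .
\]
By \eqref{eq:greedy}, $\E\max_bW_\theta(b)\gtrsim\alpha\gamma/\sqrt n$.
By \eqref{eq:diam} and Lemma~\ref{lem:facts}(ii), $D\,\E\|\theta\|^2\lesssim\alpha^2\gamma\log K/n\le\alpha^2\gamma/\sqrt n$.
The score in coordinate $w$ is now $\xi_w-\tanh\theta_w$, so integration by parts gives
\[
  \E W_\theta(\hat a)\le\frac{\alpha^2}{n}\,\E\max_a\sum_{i=1}^n\bigl(W_{\xi^i}(a)-\E_\theta W_\xi(a)\bigr)\lesssim\frac{\alpha^2\gamma}{\sqrt n}.
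\]
The last step applies Lemma~\ref{lem:facts}(i), given $\theta$, to Lipschitz extensions of $W_{\xi^i}/3$ to $\cA$.
Subtracting their values at a fixed leaf does not change the expected maximum.
A small universal $\alpha$ again completes the proof.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Combine Proposition~\ref{prop:privacy}, Lemmas~\ref{lem:clock} and~\ref{lem:master}, $G\asymp\Gamma_m$, and \eqref{eq:diam}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:match}]
The term $\gamma/\sqrt n$ is Lemma~\ref{lem:stat-lower}.
For the other term, let $G=c\Gamma_m$ with $c$ a small universal constant.
By Lemma~\ref{lem:duality} and scaling, some separated tree satisfies $\sum_{v\ni a}\phi_m(s_vh_v/G)\ge2$ at every leaf.

On each path, the nodes with $s_v<G/(2\log K)$ contribute at most $\frac43\cdot2^{-1/2}<1$.
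Replace each maximal such node by one of its leaves.
The remaining tree satisfies \eqref{eq:hyp}, and its scales lie in $[G/(2\log K),D]$.
By \eqref{eq:diam}, we can take $\Lambda\le C\log K$ for a universal integer $C$.
Lemma~\ref{lem:private-lower} with $Cn$ samples gives $\cE_n\ge\cE_{Cn}\gtrsim\Gamma_m/(\eps n)$.
The corollary follows from the two theorems and \eqref{eq:o2b}.
\end{proof}

\begin{proof}[Proof of the example in Remark~\ref{rem:example}]
The uniform measure has $H_\mu(a,r)\le\min\{1/r,N\}$, and $H_\mu(a,r)=0$ for $r\ge1$.
With \eqref{eq:diam}, this gives $\gamma\asymp1$.
For $f(r,h)=\phi_m(rh/G)$ it gives $\cM(f)\lesssim\phi_m(1/G)\log N$.
For the reverse bound, branch at scale $16^{-k}$ on the coordinates $16^{k-1}<i\le16^k$, for $1\le k\le\log_{16}N$.
This separated tree has $s_vh_v\asymp1$ at every internal node.
Hence $\phi_m(1/\Gamma_m)\asymp1/\log N$, which is the stated formula.
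\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Constants here may depend on the space.
Put $r_0=(\eps T)^{-1/\nu}$ and run the algorithm on a largest $r_0$-separated set $\cA'$.
This adds at most $r_0T$ to the regret.
Let $\mu$ be the mixture, with weights $2^{-k-1}$ for $k\ge0$, of the uniform measures on largest $2^{-k}$-separated subsets of $\cA'$.
Then $H_\mu(a,r)\lesssim\max\{r,r_0\}^{-\nu}$ on $\cA'$, so
\[
  \gamma\lesssim1,
  \qquad
  \Gamma_m\le\Gamma_\infty\lesssim\Bigl(\int_0^1\max\{r,r_0\}^{-\nu/2}\frac{dr}{\sqrt r}\Bigr)^2\lesssim1+r_0^{1-\nu}.
\]
Since $r_0^{1-\nu}/\eps=r_0T$, the regret is $\lesssim\sqrt T+1/\eps+r_0T$, which is the claimed order.

Conversely, Theorem~\ref{thm:lower} on two points, Lemma~\ref{lem:restrict}, and \eqref{eq:o2b} give $\cR_T\gtrsim\sqrt T+1/\eps$.
The space also contains $K=\lfloor e^{\eps T}\rfloor$ points at mutual distance at least $s\asymp r_0$.
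Apply Lemma~\ref{lem:private-lower} to the one-level tree on these points, with $\Lambda=1$ and $G=s\log K$.
It gives $\cR_T\gtrsim r_0T$.
\end{proof}

\subsection{Convex losses}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Extend each loss to $\R^d$ by $x(y)=\min_{a\in\cA}\{x(a)+\|y-a\|_2\}$.
The extension is convex and $1$-Lipschitz.
The projection $\Pi$ onto $\cA$ is nonexpansive, so $x(\Pi y)\le x(y)$.

Assume first that $T$ is known, and set
\[
  \lambda=\sqrt T+\frac{\sqrt{dm}}{\eps},
  \qquad
  \lambda_k=4^k\lambda,
  \qquad
  \tau_k=2^{-k}\frac{32m}{\lambda\eps^2},
  \qquad
  \sigma_k^2=\frac{\tau_k}{\lambda_k}.
\]
Choose $J\ge1$ with $\sigma_{J-1}\sqrt d\le1/\lambda$.
Given a cumulative loss $L$, put $\Phi_J=L$ and, for $0\le k<J$,
\[
  \Phi_k(y)=-\tau_k\log\E_{u\sim N(y,\sigma_k^2I)}\,e^{-\Phi_{k+1}(u)/\tau_k}.
\]
Each $\Phi_k$ is convex, since convolution preserves log-concavity.
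Starting from $Y_0=0$, draw $Y_{k+1}$ with density proportional to
\[
  \exp\Bigl(-\frac{\Phi_{k+1}(u)+\lambda_k\|u-Y_k\|_2^2/2}{\tau_k}\Bigr).
\]
The selector returns $\Pi Y_J$, and we use it in the block algorithm.

\paragraph{Stability and privacy.}
Let $L,L'$ be cumulative losses such that $L-L'$ is $2$-Lipschitz.
We claim that every $\Phi_k-\Phi_k'$ is $2$-Lipschitz.
Assume this for $k+1$.
By Lemma~\ref{lem:facts}(iv) with $\beta=\lambda_k/\tau_k$, the two transition laws started at $y$ and $y'$ satisfy
\begin{equation}\label{eq:wass}
  W_1\le\frac2{\lambda_k}+\|y-y'\|_2 .
\end{equation}
Since $\nabla\Phi_k(y)=\lambda_k(y-\E[Y_{k+1}\mid Y_k=y])$, taking $y=y'$ proves the claim for $k$.
Iterating \eqref{eq:wass}, the two laws of $Y_J$ are within $\sum_k2/\lambda_k\le3/\lambda$ in $W_1$.

With $\zeta=2m/\eps$, Lemma~\ref{lem:facts}(iv) applied at each step also gives, for the two laws of the path,
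\[
  \log\E_p(p/p')^\zeta\le\zeta^2\sum_{k\ge0}\frac{4}{\lambda_k\tau_k}=m .
\]
Privacy follows from Lemma~\ref{lem:moment} and the last paragraph of the proof of Proposition~\ref{prop:privacy}.

\paragraph{Regret.}
For a law $q$ of $(Y_1,\ldots,Y_J)$, let
\[
  R(q)=\sum_{k=0}^{J-1}\tau_k\,\E_q\KL\bigl(q(\cdot\mid Y_0,\ldots,Y_k)\,\|\,N(Y_k,\sigma_k^2I)\bigr).
\]
The telescoping that gave \eqref{eq:gibbs} shows that our path law $p_n$ minimizes $\langle q,L_n\rangle+R(q)$.
Compare it with the law $q$ under which the $Y_{k+1}\sim N(a^*,\sigma_k^2I)$ are independent.
For this law,
\[
  R(q)=\sum_{k=0}^{J-1}\frac{\lambda_k}2\E_q\|Y_k-a^*\|_2^2\le\frac\lambda2+4d\tau_0\lesssim\lambda .
\]
Normalize $X_t(a^*)=0$, so that $\langle q,X_t\rangle\le\sigma_{J-1}\sqrt d\le1/\lambda$.
By independence and stability,
\[
  0\le F_n\le\E\langle p_n,X_{n+1}\rangle\le\E\langle p_{n+1},X_{n+1}\rangle+\frac3\lambda .
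\]
Lemma~\ref{lem:btl} gives $\sum_{n=0}^TF_n\le R(q)+4(T+1)/\lambda\lesssim\lambda$.
By Lemma~\ref{lem:clock}, $\Reg_T\lesssim\lambda$.

If the horizon is unknown, restart on consecutive periods of length $2^iT_0$, where $T_0=\lceil dm/\eps^2\rceil$.
The periods use disjoint losses, so privacy is unchanged.
Period $i$ costs $O(\sqrt{2^iT_0})$, and the total through round $T$ is $O(\sqrt{T_0}+\sqrt T)$.
\end{proof}

\section{Why Scales Compose and Time Does Not}

Suppose the $k$th choice along a path is among $e^{h_k}$ options in a cluster of diameter $r_k$.
With privacy budget $\eps_k$, that choice costs about $r_kh_k/\eps_k$.
A single loss can influence every choice, so the budget has to be shared.
Basic composition asks for $\sum_k\eps_k\le\eps$, and optimizing gives the $\ell_{1/2}$ sum.
Advanced composition \cite{drv2010} asks for $m\sum_k\eps_k^2\lesssim\eps^2$, and gives $\sqrt m$ times the $\ell_{2/3}$ sum.
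The function $\phi_m$ takes the cheaper rule at each node.

A lower bound must show that every learner faces this constraint.
With independent signs, the score along a path is about $\sum z_v\xi_w$, whose typical size is $\|z\|_2$.
The attack then works only for $\|z\|_2\lesssim1$.
Our dependent signs turn the score into $\prod(1+z_v\xi_w)-1$, up to a bounded expected error.
This has the same linear part but is never below $-1$.
Its large values are charged to $\delta$, which allows $\|z\|_2^2$ to be as large as $m$.

Across time there is no such sharing, because different blocks use different losses.
The remaining danger is paying the selection cost again in each of the $\log T$ blocks.
Inequality \eqref{eq:once} rules this out: all sample sizes are charged to the same regularizer, evaluated once at the best action.

\section{Conclusion}

The two factors $\log K$ in the optimal rate for unrelated actions are special cases of different geometric quantities.
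On every finite metric space, the privacy term is $\Gamma_m/\eps$, and it does not grow with the horizon.
Two questions remain open.
We do not have a constant-factor formula on every space for horizons below $(\log K)^2/\eps$.
We also do not claim that the gap-dependent statistical term $\gamma^2/\dmin$ is optimal on every space.

\begin{thebibliography}{99}

\bibitem{asi2026} H.~Asi, V.~Feldman, S.~Kale, T.~Koren, M.~Singhal, and K.~Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

\bibitem{asi2023} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private online prediction from experts: Separations and faster rates. In \emph{COLT}, 2023.

\bibitem{bassily2019} R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta. Private stochastic convex optimization with optimal rates. In \emph{NeurIPS}, 2019.

\bibitem{bsv2024} M.~Boedihardjo, T.~Strohmer, and R.~Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.

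\bibitem{bun2016} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem{buv2014} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem{cai2023} T.~T.~Cai, Y.~Wang, and L.~Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.

\bibitem{cesa2017} N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, and S.~Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In \emph{COLT}, 2017.

\bibitem{cc2026} T.~Cesari and R.~Colomboni. Optimal gap-dependent regret for private stochastic decision-theoretic online learning. arXiv:2605.29148, 2026.

\bibitem{drv2010} C.~Dwork, G.~N.~Rothblum, and S.~Vadhan. Boosting and differential privacy. In \emph{FOCS}, 2010.

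\bibitem{feldman2020} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. In \emph{STOC}, 2020.

\bibitem{ganesh2023} A.~Ganesh, D.~Liu, S.~Oh, and A.~Thakurta. Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. arXiv:2302.09699, 2023.

\bibitem{gopi2022} S.~Gopi, Y.~T.~Lee, and D.~Liu. Private convex optimization via exponential mechanism. In \emph{COLT}, 2022.

\bibitem{he2023} Y.~He, R.~Vershynin, and Y.~Zhu. Algorithmically effective differentially private synthetic data. In \emph{COLT}, 2023.

\bibitem{hu2021} B.~Hu, Z.~Huang, N.~A.~Mehta, and N.~Hegde. Near-optimal algorithms for differentially private online learning in a stochastic environment. arXiv:2102.07929, 2021.

\bibitem{hu2024} B.~Hu and N.~A.~Mehta. Open problem: Optimal rates for stochastic decision-theoretic online learning under differentially privacy. In \emph{COLT}, 2024.

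\bibitem{kalai2005} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem{ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{martin2022} M.~Martin, P.~Mertikopoulos, T.~Rahier, and H.~Zenati. Nested bandits. In \emph{ICML}, 2022.

\bibitem{mcsherry2007} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{rs2016} S.~Raskhodnikova and A.~Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. In \emph{FOCS}, 2016.

\bibitem{su2017} T.~Steinke and J.~Ullman. Tight lower bounds for differentially private selection. In \emph{FOCS}, 2017.

\bibitem{talagrand} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, second edition, 2021.

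\bibitem{wu2026} R.~Wu and Y.-X.~Wang. Improved regret in stochastic decision-theoretic online learning under differential privacy. In \emph{ALT}, 2026.

\end{thebibliography}

\end{document}
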